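# Majority-of-Three is Optimal in the Agnostic Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a majority vote of three empirical risk minimizers attains the optimal agnostic PAC bound at every value of the best-in-class error. The learner makes exactly three calls to an arbitrary ERM oracle. It does not need to know the noise level, the VC dimension or the confidence. No Boolean combination of two classifiers from the class has this guarantee. The result extends the theorem of Rawal and Zhivotovskiy [RZ26] from realizable distributions to all distributions.

## 1 Introduction

Suppose that the best classifier in a class of VC dimension $d$ has error $\tau$, bounded away from $1/2$. With $n$ examples and confidence $1-\delta$, no learner can guarantee an excess error of smaller order than

$$\sqrt{\frac{\tau(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}{n};\tag{1}$$

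see [DGL96] and the discussion in [MQZ26]. For $\tau=0$ this rate was attained by Hanneke [Han16], following Simon [Sim15], and later by bagging [Lar23]. Rawal and Zhivotovskiy [RZ26] then confirmed the conjecture of [AHLZ24] that three independent consistent classifiers suffice.

For $\tau>0$, Hanneke, Larsen and Zhivotovskiy [HLZ24] obtained (1) with a factor $\log^5(n/d)$ on the second term. They asked whether majority voting can be optimal, and whether an optimal learner can be efficient. Asilis, Høgsgaard and Velegkas [AHV25] gave a vote of ERMs whose error is $2.1\tau$ plus a term of order (1). The full rate was first attained by Mathiasen, Qian and Zhivotovskiy [MQZ26], who used orientations of the Boolean cube. Hanneke and Shaeiri [HS26] attained it by averaging ERMs over subsamples of many prefixes of the data and then learning a threshold.

We attain (1) with three ERM calls and an unweighted majority vote. The rule of [RZ26] has to be modified for this, because its error can be $\frac32\tau$; Appendix A shows that $\frac32$ is its exact constant. We make two changes: the examples receive random weights, and the third training set slightly oversamples the region where the first two classifiers disagree.

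Training a third voter on a disagreement region goes back to Schapire [Sch90], and such regions are also used in [HLZ24, AHV25]. The danger is that an ERM which can locate the errors of an earlier voter may repeat them. For Simon's nested samples this costs a doubly logarithmic factor even when $\tau=0$ [AHLZ24]. We show that mild oversampling is too weak to locate these errors, and yet strong enough to remove the factor $\frac32$.

## 2 Main result

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$, and let $P$ be any distribution on $\mathcal Z=\mathcal X\times\{0,1\}$. Put $\operatorname{err}_P(f)=P\{(x,y):f(x)\ne y\}$ and $\tau=\inf_{f\in\mathcal F}\operatorname{err}_P(f)$. As in [RZ26], measurability is taken for granted. The letter $C$ denotes universal constants that may vary from line to line.

An *ERM oracle* is a fixed map that takes a finite multiset of weighted examples and returns some $f\in\mathcal F$ whose total weight of mistakes is within $1$ of the minimum. Every ordinary unweighted ERM provides one: sort the $N$ examples by weight and repeat an example of weight $\xi$ exactly $\lfloor N\xi\rfloor$ times.

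**The learner.** Let $m=n/8$, and let $\beta\in(0,1]$ be the small universal constant fixed in Section 4.

1. Cut from the data four consecutive blocks $S_1,S_2,S_3,S_4$ whose sizes are independent Poisson variables with means $m,m,m,\beta m$. If the data run out, shorten the blocks arbitrarily.
2. Give each example an independent weight $\xi=3\omega^2$, with $\omega$ uniform on $[0,1]$.
3. Let $\widehat f_1$ and $\widehat f_2$ be the outputs of the oracle on $S_1$ and $S_2$.
4. Add to $S_3$ those examples of $S_4$ on which $\widehat f_1\ne\widehat f_2$. Let $\widehat f_3$ be the output of the oracle on the merged multiset.
5. Return $\operatorname{Maj}(\widehat f_1,\widehat f_2,\widehat f_3)$.

**Theorem 2.1.** *For every ERM oracle, every distribution $P$, every $n\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over the data and the learner's randomness,*

$$\operatorname{err}_P\big(\operatorname{Maj}(\widehat f_1,\widehat f_2,\widehat f_3)\big)\le\tau+C\left(\sqrt{\frac{\tau(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}{n}\right).$$

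The rate matches (1), and Proposition A.2 shows that three voters are necessary. We have not computed the constants.

We need some notation. A *sample of rate $\mu$* consists of a Poisson$(\mu)$ number of independent points $Z_i\sim P$, with weights $\xi_i$ as above. For such a sample put

$$P_S(A)=\frac1\mu\sum_i\xi_i\mathbf 1\{Z_i\in A\},$$

so that $\mathbb EP_S(A)=P(A)$ for fixed $A$. A random set $A$ is *$\rho$-sparse* if it is a function of a sample $S$ of rate at least $m/2$, its nonempty values lie in a fixed class of VC dimension at most $d$, and always $P_S(A)\le\rho$. To *truncate* a set $A(S)$ *at $\rho$* means to replace it by $\emptyset$ when $P_S(A)>\rho$. For sets, $\operatorname{Maj}(A,B,F)$ consists of the points lying in at least two of them.

Throughout, $\mathcal C$ is a class of subsets of $\mathcal Z$ of VC dimension at most $d$, and

$$q\ge1,\qquad u=\frac{d+q}{m},\qquad\rho\ge u .$$

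The theorem follows from three propositions. The first is the reason for the random weights.

**Proposition 2.2 (Stability of the minimum).** *Let $\Gamma$ be any nonempty family of sets and put $\varphi(S)=\min_{F\in\Gamma}P_S(F)$. If $S,S'$ are independent samples of rate $m$ and $s\ge1$, then with probability at least $1-e^{-s}$,*

$$\varphi(S')\le\varphi(S)+C\left(\sqrt{\varphi(S)s/m}+s/m\right).$$

The second says that the oracle cannot overfit the added examples.

**Proposition 2.3 (Hidden examples generalize).** *Let $D$ be a random subset of the union of two $\rho$-sparse sets. Let $S_3,S_4$ have rates $m,\beta m$, with $D,S_3,S_4$ independent. Let $E\in\mathcal C$ be any function of the merged multiset $S_3\cup(S_4\cap D)$. With probability at least $1-Ce^{-q}$, if $P_{S_3}(E)+\beta P_{S_4}(E\cap D)\le2\rho$, then*

$$P(E\cap D)\le P_{S_4}(E\cap D)+C\sqrt{\rho u}.$$

The third supplies a classifier with which to compare $\widehat f_3$.

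**Proposition 2.4 (A good third voter exists).** *There is a universal constant $K$ with the following property. Let $S,S'$ be samples of rate $m$ and let $B$ be $\rho$-sparse, all independent. Let $A=A(S)\in\mathcal C$. With probability at least $1-6e^{-q}$, if $P_S(A)\le\rho$, then some $F\in\mathcal C$ satisfies*

$$P(\operatorname{Maj}(A,B,F))+\beta^{-1}\big(P_{S'}(F)-P_S(A)\big)\le P_S(A)+K\sqrt{\rho u}.\tag{2}$$

*Proof of Theorem 2.1 assuming Propositions 2.2–2.4.* Let $\mathcal C$ be the class of error sets $\{(x,y):f(x)\ne y\}$, $f\in\mathcal F$. It has VC dimension $d$. Let $E_i$ be the error set of $\widehat f_i$, and write $P_i=P_{S_i}$. The disagreement region is $D=E_1\triangle E_2$.

We may assume $u\le1$. The data then run out with probability at most $(e/4)^{n/2}\le e^{-q}$, so we may treat the blocks as independent samples of the stated rates. Each assertion below fails with probability at most $Ce^{-q}$.

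Fix $E^\star\in\mathcal C$ with $P(E^\star)\le\tau+u$, and put $\rho=C_0(\tau+u)$ for a large constant $C_0$. By Bernstein's inequality, for $i=1,\dots,4$,

$$P_i(E^\star)+1/m\le\tau+C\sqrt{(\tau+u)u}\le\rho .$$

The third call minimizes $P_3(F)+\beta P_4(F\cap D)$ over $F\in\mathcal C$, up to $1/m$. Comparing each of the three outputs with $E^\star$ gives

$$\max\{P_1(E_1),P_2(E_2)\}\le\min\{\rho,\ \tau+C\sqrt{\rho u}\},\qquad P_3(E_3)+\beta P_4(E_3\cap D)\le2\rho .$$

In particular, truncating $E_1$ and $E_2$ at $\rho$ changes nothing on this event. We apply the propositions to the truncated sets wherever sparsity is required.

Proposition 2.4 with $(A,B,S,S')=(E_1,E_2,S_1,S_3)$ gives a set $F$, independent of $S_4$, such that

$$P(E_1\cap E_2)+P(F\cap D)+\beta^{-1}\big(P_3(F)-P_1(E_1)\big)\le P_1(E_1)+K\sqrt{\rho u}.\tag{3}$$

This implies $P(F\cap D)\le C\rho$, so Bernstein's inequality yields $P_4(F\cap D)\le P(F\cap D)+C\sqrt{\rho u}$. Proposition 2.2 with $\Gamma=\mathcal C$ yields $P_1(E_1)\le P_3(E_3)+C\sqrt{\rho u}$. By Proposition 2.3 and the optimality of $E_3$,

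$$\begin{aligned}
P(E_3\cap D)&\le P_4(E_3\cap D)+C\sqrt{\rho u}\\
&\le P_4(F\cap D)+\beta^{-1}\big(P_3(F)-P_3(E_3)\big)+C\sqrt{\rho u}\\
&\le P(F\cap D)+\beta^{-1}\big(P_3(F)-P_1(E_1)\big)+C\sqrt{\rho u}.
\end{aligned}$$

The error of the vote equals $P(E_1\cap E_2)+P(E_3\cap D)$. By (3) it is at most

$$P_1(E_1)+C\sqrt{\rho u}\le\tau+C(\sqrt{\tau u}+u).$$

Taking $q=\log(C/\delta)$ completes the proof. ∎

## 3 Proof of Proposition 2.2

Add to $\mathcal Z$ a dummy point $\dagger$ that lies in none of our sets. Take $N$ independent weighted draws from

$$(\mu/N)P+(1-\mu/N)\delta_\dagger\tag{4}$$

and discard the dummies. As $N\to\infty$, the result converges in total variation to a sample of rate $\mu$. It therefore suffices to treat $N$ independent draws, with constants that do not depend on $N$ or on their distribution.

We use the entropy method [BLM13], in a form close to that of Bobkov and Ledoux [BL97]. Put

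$$h=\frac m3\varphi=\min_{F\in\Gamma}\sum_{i=1}^N\omega_i^2\mathbf 1\{Z_i\in F\},$$

and write $\partial_i=\partial/\partial\omega_i$. For fixed points, $h$ is a minimum of finitely many quadratic forms, and $\sum_i(\partial_ih)^2=4h$ almost everywhere.

Fix all coordinates except $(Z_i,\omega_i)$, and let $h_0$ be the value of $h$ at $\omega_i=0$. This value does not depend on $Z_i$. We have $0\le h-h_0\le1$, and Cauchy–Schwarz gives $\mathbb E_i(h-h_0)^2\le\mathbb E_i(\partial_ih)^2$. Recall that $\operatorname{Ent}(Y)\le\mathbb E[Y\log(Y/y)-Y+y]$ for every $y>0$, and that $xe^x-e^x+1\le x^2$ for $|x|\le1$. Hence, for $|\lambda|\le1$,

$$\operatorname{Ent}_i(e^{\lambda h})\le\lambda^2e^{\lambda h_0}\,\mathbb E_i(h-h_0)^2\le e\lambda^2\,\mathbb E_i\big[(\partial_ih)^2e^{\lambda h}\big].$$

Subadditivity of entropy gives $\operatorname{Ent}(e^{\lambda h})\le4e\lambda^2\,\mathbb E[he^{\lambda h}]$. For $\psi(\lambda)=\log\mathbb Ee^{\lambda h}$ this reads $(\psi(\lambda)/\lambda)'\le4e\psi'(\lambda)$. Integrating between $0$ and $\lambda$ gives $(1-4e\lambda)\psi(\lambda)\le\lambda\mathbb Eh$ for either sign of $\lambda$. Thus

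$$\log\mathbb Ee^{\lambda(h-\mathbb Eh)}\le8e\lambda^2\,\mathbb Eh\qquad\text{for }|\lambda|\le1/(8e).$$

By Chernoff's bound, with probability at least $1-e^{-s}$ both $h(S)$ and $h(S')$ lie within $C(\sqrt{s\,\mathbb Eh}+s)$ of $\mathbb Eh$. On this event $\mathbb Eh\le2h(S)+Cs$, and the proposition follows. ∎

## 4 Proof of Proposition 2.3

We start from a standard relative deviation bound.

**Lemma 4.1 (Relative VC bound).** *Let $S$ have rate $\mu$. Fix a set $G$ and numbers $v>0$, $s\ge1$, and put $t=\big(d\log(e+P(G)/v)+s\big)/\mu$. With probability at least $1-e^{-s}$, every $E\in\mathcal C$ satisfies*

$$|P_S(E\cap G)-P(E\cap G)|\le C\left(\sqrt{\big(\min\{P(E\cap G),P_S(E\cap G)\}+v\big)\,t}+t\right).$$

*Proof.* By Haussler's theorem [Hau95], for every probability measure $Q$ and $0<\varepsilon\le1$, the class $\mathcal C$ has an $\varepsilon$-cover of size $(C/\varepsilon)^d$ in the distance $Q(E\triangle E')$. So the functions $\xi\mathbf 1_{E\cap G}$ have uniform $L_2$ covering numbers $(C/\varepsilon)^{2d}$ relative to the envelope $3\cdot\mathbf 1_G$.

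Consider $N$ independent draws from $Q$ and a subclass of these functions with second moments at most $\sigma^2$. The maximal inequality [CCK14, Corollary 5.1] and Bousquet's inequality [BLM13, Theorem 12.5] bound all the centered sums, with probability at least $1-e^{-s}$, by

$$C\big(\sqrt{N\sigma^2\Lambda}+\Lambda\big),\qquad\Lambda=d\log(e+Q(G)/\sigma^2)+s.$$

Use this with the distribution (4), for each subclass $\{E:P(E\cap G)\le2^iv\}$, with $s+i+1$ in place of $s$. Only $0\le i\le C\log(e+P(G)/v)$ is needed. A union bound proves the claim with $P(E\cap G)$ under the root. That inequality implies $P(E\cap G)+v\le2(P_S(E\cap G)+v)+Ct$, which gives the stated form. ∎

The next lemma extends the overlap bound of [RZ26] to unions of sets that may meet their samples. Its proof follows their conditional tail bound and their recursion.

**Lemma 4.2 (Moments of overlaps).** *Let $U$ be a union of $R$ sets, each $\rho$-sparse, and let $U'$ be an independent copy of $U$. For every integer $r\ge1$,*

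$$\|P(U\cap U')\|_{L_r}\le CR\left(\rho+\frac{d\log(eR)+r}{m}\right).$$

*Proof.* Let $\mathcal E$ be an event of probability $\pi>0$, and put $\alpha(z)=\mathbb P(z\in U\mid\mathcal E)$. For $x\in(0,1)$ let $G=\{\alpha>x\}$ and $y=x/R$, and suppose $P(G)>0$. One of the $R$ sets, say $A$, has $\mathbb E[P(A\cap G)\mid\mathcal E]\ge yP(G)$. Hence $P(A\cap G)\ge v:=yP(G)/2$ with probability at least $\pi y/2$.

This event meets the event of Lemma 4.1 for $s=\log(4/(\pi y))$. On the intersection, $v\le P(A\cap G)\le C(\rho+t)$. Therefore

$$P(\alpha>x)\le\frac{CR}{xm}\left(m\rho+d\log\frac{eR}{x}+\log\frac1\pi\right).$$

Put $L=m\rho+d\log(eR)+2r$. Integrating against $\frac32x^{1/2}\,dx$ gives

$$\int\alpha^{3/2}\,dP\le\frac{CR}m\left(L+\log\frac1\pi\right).\tag{5}$$

Let $p_k(z_{1:k})=\mathbb P(z_1,\dots,z_k\in U)$, with $p_0=1$, and define

$$M_k=\int p_k^2\,\big(L+\log(1/p_k)\big)^{r-k}\,dP^k,$$

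where the integrand is zero if $p_k=0$. Then $M_0=L^r$, and $M_r=\mathbb EP(U\cap U')^r$ by Fubini's theorem.

Fix $z_{1:k-1}$ with $p_{k-1}>0$. Take $\mathcal E=\{z_1,\dots,z_{k-1}\in U\}$ and $\ell=L+\log(1/p_{k-1})$, so that $p_k=p_{k-1}\alpha(z_k)$. Since $\ell\ge2r$,

$$\alpha^2\big(\ell+\log(1/\alpha)\big)^{r-k}\le\ell^{r-k}\alpha^{3/2}.$$

Now (5) gives $M_k\le(CR/m)M_{k-1}$, and so $M_r\le(CRL/m)^r$. ∎

Let $B$ be a random subset of the union of two $\rho$-sparse sets, and let $B'$ be an independent copy. The lemma gives $\|mP(B\cap B')\|_{L_r}\le C(m\rho+r)$. Expanding the exponential, we find a universal $\gamma\in(0,1]$ such that

$$\mathbb E\exp\big(2\gamma mP(B\cap B')\big)\le e^{m\rho}+2\le e^{2m\rho}.\tag{6}$$

The constants in Lemmas 4.1 and 4.2 do not involve $\beta$, and we now fix $\beta=\sqrt{\gamma/2}$.

Call an arbitrary random set $B$ *$\rho$-diffuse* if $\mathbb E\exp(\gamma mP(B\cap B'))\le e^{m\rho}$. The sets in (6) are $\rho$-diffuse by Jensen's inequality. Every $\rho$-diffuse set satisfies $\|P(B\cap B')\|_{L_r}\le C(\rho+r/m)$. Such a set may have mass far above $\rho$, but an independent sparse set meets it mostly within a small part that can be chosen in advance.

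**Lemma 4.3 (Containers).** *There is a universal $C_1\ge1$ with the following property. Let $A$ be $\rho$-sparse and let $B$ be $\rho$-diffuse and independent of $A$. Let $s\ge1$ and $0<\varepsilon\le1$ satisfy $d+s\le\varepsilon^2m\rho$. Then there is a set $V\subseteq B$, determined by $B$, such that*

$$P(V)\le2C_1\rho/\varepsilon,\qquad\mathbb P\big(P((A\cap B)\setminus V)>C_1\varepsilon\rho\big)\le2e^{-s}.$$

*Proof.* Put $R=\lceil\varepsilon^{-2}\rceil$ and $w=C_1\varepsilon\rho$. Note that $R(d+s)\le2m\rho$. Let $A_1,\dots,A_R$ be independent copies of $A$, independent of $B$, and put $U_i=A_1\cup\dots\cup A_i$.

Write $\mathbb EP(B\cap U_R)^r$ as the integral over $\mathcal Z^r$ of the product of the two inclusion probabilities, and apply Cauchy–Schwarz. For $r=\lceil(R+1)s\rceil\le6m\rho$, Lemma 4.2 gives

$$\|P(B\cap U_R)\|_{L_r}\le\|P(B\cap B')\|_{L_r}^{1/2}\,\|P(U_R\cap U_R')\|_{L_r}^{1/2}\le C\sqrt R\,\rho .$$

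Since $Rw\ge C_1\sqrt R\,\rho$, Markov's inequality shows that, for $C_1$ large enough,

$$\mathbb P\big(P(B\cap U_R)\ge Rw\big)\le e^{-(R+1)s}.\tag{7}$$

Call a value of $B$ *bad* if every $V\subseteq B$ with $P(V)\le Rw$ has $\mathbb P_A\big(P((A\cap B)\setminus V)>w\big)>e^{-s}$. Given a bad $B$, expose the $A_i$ in turn. As long as $P(B\cap U_i)\le Rw$, the next set increases this mass by more than $w$ with conditional probability above $e^{-s}$. Hence $P(B\cap U_R)\ge Rw$ with conditional probability at least $e^{-Rs}$. By (7), $B$ is bad with probability at most $e^{-s}$.

Take $V=\emptyset$ if $B$ is bad. Otherwise take a set $V$ witnessing that it is not. ∎

We use the lemma at several scales. Put $J=\lfloor\log_4(\rho/u)\rfloor$. For $0\le j\le J$ take $\varepsilon=2^{-j}$ and $s=q+J-j$, which is allowed because $d+s\le4^{J-j}(d+q)\le4^{-j}m\rho$. We obtain sets $V_j\subseteq B$, determined by $B$, with $P(V_j)\le C_12^{j+1}\rho$. With probability at least $1-4e^{-q}$ they satisfy

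$$P((A\cap B)\setminus V_j)\le C_12^{-j}\rho\qquad(0\le j\le J).\tag{8}$$

**Lemma 4.4 (Overlap with leading constant one).** *Let $A=A(S)$ be $\rho$-sparse and let $B$ be $\rho$-diffuse and independent of $S$. With probability at least $1-6e^{-q}$,*

$$P(A\cap B)\le P_S(A\cap B)+C\sqrt{\rho u}.$$

*Proof.* The sets $G_j=V_j\setminus\bigcup_{i<j}V_i$ are disjoint subsets of $B$. On the event (8) we have $P(A\cap G_j)\le C_12^{1-j}\rho$ for every $j$. The part of $A\cap B$ outside all the $G_j$ has mass at most $C_12^{-J}\rho\le2C_1\sqrt{\rho u}$.

Conditionally on $B$, apply Lemma 4.1 to $G_j$ with $v=2^{-j}\rho$ and $s=q+j$. Outside a further event of probability $2e^{-q}$, for all $j\le J$,

$$P(A\cap G_j)\le P_S(A\cap G_j)+C\sqrt{(j+1)2^{-j}\rho u}+C(j+1)u .$$

Sum over $j$, using $(J+1)^2u\le C2^Ju\le C\sqrt{\rho u}$. ∎

To prove the proposition, we show that $D$ remains diffuse for an observer who sees the added examples mixed with ordinary ones. The computation is the second moment method for likelihood ratios, familiar from detection problems [IS03].

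*Proof of Proposition 2.3.* Split $S_3$ by fair coins into independent samples $S',S''$ of rate $m/2$. Let $T$ be the multiset $S''\cup(S_4\cap D)$. Given $D$, the points of $T$ form a Poisson process of intensity $\frac m2(1+2\beta\mathbf 1_D)P$. Let $\mathbb E_0$ denote expectation when $T$ is instead a sample of rate $m/2$. The likelihood ratio between these two laws is

$$L_D(T)=e^{-\beta mP(D)}(1+2\beta)^{|T\cap D|},$$

and the Poisson generating function gives

$$\mathbb E_0[L_DL_{D'}]=e^{2\beta^2mP(D\cap D')}=e^{\gamma mP(D\cap D')}.$$

Averaging over independent copies $D,D'$, define

$$\bar L(T)=\mathbb E_DL_D(T),\qquad Q(T)=\mathbb E_{D,D'}\big[L_D(T)L_{D'}(T)e^{\gamma mP(D\cap D')}\big].$$

By (6), $\mathbb E_0Q\le e^{2m\rho}$. By Bayes' formula, $Q/\bar L^2$ is the mean of $e^{\gamma mP(D\cap D')}$ for two independent draws from the conditional law of $D$ given $T$. The true law of $T$ has density $\bar L$, so

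$$\mathbb P\big(Q/\bar L^2>e^{4m\rho}\big)\le e^{-2m\rho}\,\mathbb E_0\sqrt Q\le e^{-m\rho}\le e^{-q}.$$

Thus, with probability at least $1-e^{-q}$, the set $D$ is $4\rho$-diffuse conditionally on $T$.

Given $T$, the set $E$ is a function of $S'$, and $S'$ is independent of $D$. The condition on $E$ in the proposition implies $P_{S'}(E)\le4\rho$. Apply Lemma 4.4, conditionally on $T$, to $E$ truncated at $4\rho$. Outside an event of probability $7e^{-q}$, the condition on $E$ then implies

$$P(E\cap D)\le P_{S'}(E\cap D)+C\sqrt{\rho u}.\tag{9}$$

It remains to replace $S'$ by $S_4$. Condition instead on $D$ and on the merged multiset, which determines $E$. The origins of the merged points in $D$ are independent. Each point came from $S'$ with probability $\frac1{2(1+\beta)}$ and from $S_4$ with probability $\frac\beta{1+\beta}$. Therefore

$$P_{S'}(E\cap D)-P_{S_4}(E\cap D)=\frac1m\sum_{i:\,Z_i\in E\cap D}\xi_i\Big(2\cdot\mathbf 1\{i\in S'\}-\beta^{-1}\mathbf 1\{i\in S_4\}\Big)$$

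is a sum of independent centered terms, each bounded by $C/m$. Under the condition on $E$, the weights in this sum total at most $2m\rho$, so its variance is at most $C\rho/m$. By Bernstein's inequality the sum is at most $C\sqrt{\rho u}$ with probability at least $1-e^{-q}$. Together with (9), this proves the proposition. ∎

## 5 Proof of Proposition 2.4

We look for a set $F$ that imitates $A$ on a small region $W$ and is fitted to $S'$ outside it. If this $F$ fails (2), it must meet $A$ substantially outside $W$. We then enlarge $W$ so as to halve the bound on the empirical mass of $A\setminus W$, and repeat.

*Proof of Proposition 2.4.* Put $\theta=1/(2(4+\beta^{-1}))$, and fix an integer $j_0$ with $C_12^{-j_0}\le\theta$. We will choose a large constant integer $j_1\ge j_0$, and after it $K$. The constants $C$ below depend on neither.

Increasing $\rho$ by a constant factor, we may assume $\rho\ge4^{j_1}u$. With $J=\lfloor\log_4(\rho/u)\rfloor$, put

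$$J_1=J-j_1,\qquad a_j=2^{-j}\rho,\qquad e_j=(j+1)\sqrt{a_ju}.$$

For $0\le j\le J_1$ we have

$$(j+1)^2u\le3\cdot4^{-j_1}a_j,\qquad a_{J_1}\le2^{j_1+1}\sqrt{\rho u},\qquad\sum_{i\ge0}e_i\le C\sqrt{\rho u}.\tag{10}$$

Take the sets $V_j$ of (8) for $B$ and for $A$ truncated at $\rho$. Fix the value of $B$. Let $\Omega_0$ be the set of samples $S$ such that $P_S(A)\le\rho$, (8) holds, and

$$\mathbb P_{S'}\big(\text{no }F\in\mathcal C\text{ satisfies (2)}\big)>e^{-q}.$$

It suffices to show that $\mathbb P(\Omega_0)<e^{-q}$ for every $B$, since the total failure probability is then at most $(4+1+1)e^{-q}$. Suppose instead that $\mathbb P(\Omega_0)\ge e^{-q}$.

We construct deterministic sets $\emptyset=W_0\subseteq W_1\subseteq\cdots$ and events $\Omega_0\supseteq\Omega_1\supseteq\cdots$, depending only on $S$, such that:

- (i) $P(W_j)\le C2^j\rho$;
- (ii) $\log(1/\mathbb P(\Omega_j))\le C(j+1)^2(d+q)$;
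- (iii) $P(A\cap W_j)\le P_S(A\cap W_j)+C\sum_{i<j}e_i$ on $\Omega_j$;
- (iv) $P_S(A\setminus W_j)\le a_j$ on $\Omega_j$.

These hold for $j=0$. Properties (i)–(iii) will follow by summing increments. The bound on each increment uses only the constants of the preceding properties in the list, so the constants are uniform in $j$. Assume that $W_j$ and $\Omega_j$ have been constructed, with $j\le J_1$.

**The candidate.** Put $W=W_j\cup V_{j+j_0}$, so that $P(W)\le C4^ja_j$. By Haussler's theorem, $\mathcal C$ splits into $e^{Cd(j+1)}$ parts of diameter at most $\theta a_j$ in the distance $P(W\cap(E\triangle E'))$. One part contains $A$ on an event $\Omega'\subseteq\Omega_j$ with $\mathbb P(\Omega')\ge e^{-Cd(j+1)}\mathbb P(\Omega_j)$.

Let $\Gamma$ consist of the members $E$ of this part with $P((E\cap B)\setminus W)\le\theta a_j$. This family is deterministic, and by (8) it contains $A$ on $\Omega'$. Let $F=F(S')$ minimize $P_{S'}(F\setminus W)$ over $\Gamma$. On $\Omega'$,

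$$\max\big\{P((A\cap B)\setminus W),\ P((F\cap B)\setminus W),\ P(W\cap(F\triangle A))\big\}\le\theta a_j.\tag{11}$$

Define $s$ by $24e^{-s}=e^{-q}\mathbb P(\Omega')$. By (ii), $(d+s)/m\le C(j+1)^2u$. By (10), this is an arbitrarily small fraction of $a_j$ when $j_1$ is large.

Truncate $A\setminus W$ and $F\setminus W$ at $2a_j$, each with respect to its own sample. The resulting sets are independent and $2a_j$-sparse. For $j_1$ large, Lemma 4.3 applies to them with $2a_j$ in place of $\rho$ and $\varepsilon=\theta/(2C_1)$. It gives a container $G=G(S')\subseteq F\setminus W$ with $P(G)\le Ca_j$.

**Four estimates.** Outside a set of pairs $(S,S')$ of probability at most $6e^{-s}$, the following hold whenever $S\in\Omega'$:

- (a) $P(A\cap H)\le P_S(A\cap H)+Ce_j$ for $H=W\setminus W_j$ and for $H=G$;
- (b) $P_{S'}((F\cap W)\setminus A)\le\theta a_j+Ce_j$;
- (c) $P_{S'}(F\setminus W)\le P_S(A\setminus W)+Ce_j\le2a_j$;
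- (d) $P((A\cap F)\setminus(W\cup G))\le\theta a_j$.

For (a), apply Lemma 4.1 conditionally on $S'$ with $v=a_j$; here $P_S(A\cap H)\le a_j$ by (iv). For (b), apply it conditionally on $S$ to the set $W\setminus A$, again with $v=a_j$, and use (11). The first inequality in (c) is Proposition 2.2 for the family $\{E\setminus W:E\in\Gamma\}$. The second follows from (iv) and (10) for $j_1$ large. By (iv) and (c), neither truncation has any effect, so (d) is the conclusion of Lemma 4.3.

In addition, for each fixed $S$, Bernstein's inequality gives, with probability at least $1-e^{-q}/2$ over $S'$,

$$P_{S'}(A\cap W)\le P(A\cap W)+C\big(\sqrt{P(A\cap W)\,u}+u\big).\tag{12}$$

**The next event.** Consider the pairs $(S,S')$ such that $S\in\Omega'$, no member of $\mathcal C$ satisfies (2), and (a)–(d) and (12) hold. By the definition of $\Omega_0$, they have probability at least

$$\tfrac12e^{-q}\mathbb P(\Omega')-6e^{-s}=\tfrac14e^{-q}\mathbb P(\Omega').$$

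Fix a value of $S'$ for which the set of corresponding $S$ has at least this probability, and call that set $\Omega_{j+1}$. Now $G$ is deterministic, and we put $W_{j+1}=W\cup G$.

In passing from $j$ to $j+1$, the mass in (i) grows by at most $P(V_{j+j_0})+P(G)\le C2^j\rho$. The logarithm in (ii) grows by at most $Cd(j+1)+q+\log4$. By (a), the error term in (iii) grows by at most $Ce_j$. This establishes (i)–(iii) for $j+1$.

For (iv), take $S\in\Omega_{j+1}$. By (11), (d) and (iii) for $j+1$,

$$\begin{aligned}
P(\operatorname{Maj}(A,B,F))&=P(A\cap(B\cup F))+P((B\cap F)\setminus A)\\
&\le P(A\cap W_{j+1})+4\theta a_j\\
&\le P_S(A)-P_S(A\setminus W_{j+1})+4\theta a_j+C\sqrt{\rho u}.
\end{aligned}$$

By (iii) and (a), $P(A\cap W)\le P_S(A\cap W)+C\sqrt{\rho u}\le C\rho$. Adding (12), (b) and (c) therefore gives

$$P_{S'}(F)\le P_S(A)+\theta a_j+C\sqrt{\rho u}.$$

But $F$ violates (2). By the last two displays and the choice of $\theta$,

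$$P_S(A\setminus W_{j+1})<\frac{a_j}2-(K-C_2)\sqrt{\rho u}\tag{13}$$

for a constant $C_2$ that does not depend on $K$. Take $K=C_2+2^{j_1}$. Then (13) gives (iv) for $j+1$. At $j=J_1$, however, its right side is nonpositive by (10), while $\Omega_{j+1}$ is nonempty. This contradiction proves the proposition. ∎

## References

- [AHLZ24] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? COLT, 2024.
- [AHV25] J. Asilis, M. M. Høgsgaard, G. Velegkas. On agnostic PAC learning in the small error regime. NeurIPS, 2025.
- [BHMZ20] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
- [BL97] S. Bobkov, M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107, 1997.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
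- [CCK14] V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42, 2014.
- [DGL96] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- [Han16] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR* 17, 2016.
- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.
- [HLZ24] S. Hanneke, K. G. Larsen, N. Zhivotovskiy. Revisiting agnostic PAC learning. FOCS, 2024.
- [HS26] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
- [IS03] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- [Lar23] K. G. Larsen. Bagging is an optimal PAC learner. COLT, 2023.
- [LZCW20] C. Liu, Y. Zhu, K. Chaudhuri, Y.-X. Wang. Revisiting model-agnostic private learning: faster rates and active learning. arXiv:2011.03186.
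- [MQZ26] M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363.
- [RZ26] D. Rawal, N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614.
- [Sch90] R. Schapire. The strength of weak learnability. *Machine Learning* 5, 1990.
- [Sim15] H. U. Simon. An almost optimal PAC algorithm. COLT, 2015.

## A Independent voters and fewer voters

Lemma 4.4 also describes the unmodified rule of [RZ26] under noise. Let $\tau_0\le\tau$ be the Bayes error of $P$.

**Theorem A.1.** *Let $n=3m$, and let $\widehat f_1,\widehat f_2,\widehat f_3$ be ordinary ERMs on three disjoint blocks of size $m$. With probability at least $1-\delta$,*

$$\operatorname{err}_P\big(\operatorname{Maj}(\widehat f_1,\widehat f_2,\widehat f_3)\big)\le\tau+\frac{\tau-\tau_0}2+C\left(\sqrt{\frac{\tau(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}{n}\right).$$

*The coefficient $1/2$ cannot be reduced.*

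For $\tau=0$ this is the theorem of [RZ26], up to the constant. More generally, their rule attains (1) whenever $\mathcal F$ contains a Bayes classifier.

*Proof.* Lemma 4.1 holds, by the same proof, for $m$ independent points with unit weights. Lemmas 4.2–4.4 use no other property of the samples. Take $\rho$, $E^\star$, $E_i$ and $P_i$ as in Section 2, so that $P_i(E_i)\le\min\{\rho,\tau+C\sqrt{\rho u}\}$ for $i=1,2,3$. This and the estimates below hold with total failure probability at most $Ce^{-q}$.

Let $\eta(x)\le1/2$ be the conditional error of a Bayes classifier. Generate the label at $x$ by a fair coin with probability $2\eta(x)$, and by the Bayes classifier otherwise. On the enlarged space, let $G$ be the event that the coin is used. Then $P(G)=2\tau_0$, and the error set $E$ of any classifier has $P(E\cap G)=\tau_0$.

Lemma 4.1 with $v=\rho$ gives $P_i(E_i\cap G)\ge\tau_0-C\sqrt{\rho u}$, and hence $P_i(E_i\setminus G)\le\tau-\tau_0+C\sqrt{\rho u}$. For $\{i,j,k\}=\{1,2,3\}$, Lemma 4.4 applied to the truncated sets gives

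$$P\big((E_i\setminus G)\cap(E_j\cup E_k)\big)\le\tau-\tau_0+C\sqrt{\rho u}.$$

Each error of the vote outside $G$ lies in at least two of these three sets. So the vote has error at most $\tau_0+\frac32(\tau-\tau_0)+C\sqrt{\rho u}$, as claimed.

For sharpness we use a familiar example; compare [LZCW20]. Let $\mathcal X=\{0,1,2,3\}$, let every label be $0$, and give each of $1,2,3$ mass $\tau/2$, where $0<\tau\le1/2$. Let $\mathcal F$ consist of the indicators of the three sets $\{1,2,3\}\setminus\{i\}$. Each has error $\tau$, and $\tau_0=0$. An ERM omits a most frequent point $i$, and ties have vanishing probability as $m\to\infty$. With probability tending to $2/9$ the three ERMs are distinct, and then their vote has error $\frac32\tau$. ∎

The last statement adapts the coupon collector lower bound for proper learners, as used in [BHMZ20].

**Proposition A.2.** *For all large $n$ there is a class $\mathcal F$ of VC dimension $2$ with the following property. Suppose a learner outputs $g(f,f')$, where $f,f'\in\mathcal F$ and $g:\{0,1\}^2\to\{0,1\}$ may depend on the data and on internal randomness. Then, for some realizable distribution, its error is at least $(\log n)/(2n)$ with probability at least $1/2$.*

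*Proof.* Let $N=\lceil n/\log n\rceil$ and $\mathcal X=\{1,2\}\times[N]$. For $a,b\in[N]$ put $f_{a,b}(1,i)=\mathbf 1\{i=a\}$ and $f_{a,b}(2,i)=\mathbf 1\{i\ne b\}$. Choose the target $f_{a,b}$ uniformly, and let the inputs be uniform on the $2N-2$ points other than $(1,a)$ and $(2,b)$.

The number of unseen points in each row has mean $n^{1/2-o(1)}$. By negative correlation its variance is at most its mean, so it tends to infinity in probability. Given the data, $(a,b)$ is uniform on the pairs of unseen indices. Hence, with probability tending to one, both $f$ and $f'$ have both indices wrong. Each of them then has a false positive and a false negative of mass $1/(2N-2)\ge(\log n)/(2n)$.

If $g(0,0)=1$ or $g(1,1)=0$, the output errs on almost a whole row. Otherwise the output is one of $f$, $f'$, $f\vee f'$ and $f\wedge f'$, and it inherits one of these mistakes. Averaging over $(a,b)$ gives the required distribution. ∎
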